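# Elastic Strings and the Morse Index of Computed Mountain Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moré and Munson proved that their elastic string algorithm finds a critical point at which the Hessian is not positive definite, provided that the number $l$ of active breakpoints stays bounded as the number $m$ of breakpoints grows. They left open when the Hessian has exactly one negative eigenvalue. We keep their other assumptions: a $C^2$ function, a barrier between the endpoints, and one of two growth conditions, the second with a descent requirement. We show that $l=o(m)$ suffices, that no condition $l\le\alpha m$ does, and that local minimizers of their subproblem can lead to a nondegenerate maximizer even when $l=4$.

We then smooth the subproblem. The new algorithm accepts any second-order stationary point that is no worse than its starting point and passes a resolution test, which is automatic for large $m$. With no assumption like that on $l$, every limit point of its highest breakpoints is a critical point whose two smallest Hessian eigenvalues satisfy $\Lambda_1\le0\le\Lambda_2$. Nondegenerate limit points therefore have Morse index one.

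## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, let $\Gamma$ be the set of paths from $x_a$ to $x_b$, and set

$$\gamma=\inf_{p\in\Gamma}\ \max_{t\in[0,1]}f[p(t)].\tag{1.1}$$

By the mountain-pass theorem [1], $\gamma$ is a critical value if it exceeds $f(x_a)$ and $f(x_b)$ and a compactness condition holds. In chemistry the critical points of interest are transition states, where the Hessian has exactly one negative eigenvalue. An algorithm based on (1.1) can only be expected to optimize paths locally, so we would like to know whether local optimization delivers such a point.

The closest earlier work is that of Moré and Munson [11]. Their elastic string algorithm minimizes the largest value of $f$ at the $m$ breakpoints of a polygon with short links. Their main results [11, Theorems 5.5–5.7 and 6.3] give a critical point at which the Hessian is not positive definite. They assume that the number $l$ of breakpoints with a positive multiplier is bounded, which is a condition on the output of the algorithm. At the end of their Section 5 they leave the number of negative eigenvalues to future work.

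The bisection method of Barutello and Terracini [2] gives critical points that are not strict local minimizers. The global level set method of Lewis and Pang [9] must identify components of level sets and closest points between them, while their fast method starts near a saddle of index one. The analyses of the string and nudged elastic band methods in [13, 10] work near a given minimum energy path. Fang and Ghoussoub [5] obtain approximate critical points with second-order information at the globally optimal level $\gamma$.

We propose a smoothed elastic string and show that second-order stationarity of a resolved string controls the Morse index at its highest breakpoint. The string need not be close to globally optimal, and the critical points of $f$ may be degenerate. We know of no earlier guarantee of this kind for a discretization of (1.1).

Section 2 states the assumptions. Section 3 treats the original algorithm. We replace boundedness of $l$ by $l=o(m)$ and obtain a rate of convergence.

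Section 4 contains two examples. The first shows that $l=o(m)$ cannot be relaxed to $l\le\alpha m$. The second shows that solving the original subproblem to local optimality does not give Morse index one.

Section 5 therefore changes the subproblem, and Section 6 proves the main result, Theorem 6.2. Two ingredients are borrowed. Exponential smoothing of a maximum is classical, and exponential weights on reaction paths go back to Berkowitz et al. [3] and the MaxFlux method of Huo and Straub [7]. Testing stability with translations follows Colding and Minicozzi [4], and averaging over orthogonal directions follows Lawson and Simons [8].

## 2 Strings and Barriers

Throughout the paper $n\ge2$, the function $f$ is twice continuously differentiable on $\mathbb R^n$, and

$$\gamma>\max\{f(x_a),f(x_b)\}.\tag{2.1}$$

This is equivalent to the separation assumption of Moré and Munson [11, Lemma 2.1]. We write $d=\|x_b-x_a\|$, and $\Lambda_1(z)\le\Lambda_2(z)$ for the two smallest eigenvalues of $\nabla^2f(z)$. Balls are closed.

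Fix a starting path $p_0\in\Gamma$ with Lipschitz constant $L_0$, and let $\nu_0$ be the maximum of $f$ on $p_0$. The two growth conditions of [11] are that, for some $r>0$,

$$f(z)\le\max\{f(x_a),f(x_b)\},\qquad\|z-x_a\|\ge r,\tag{2.2}$$

or

$$f(z)>\nu_0,\qquad\|z-x_a\|\ge r.\tag{2.3}$$

The main theorem also allows a third alternative:

$$\nabla^2f\text{ is bounded, and }f\text{ satisfies the Palais–Smale condition.}\tag{2.4}$$

The Palais–Smale condition requires a convergent subsequence in every sequence along which $f$ is bounded and $\nabla f\to0$.

A *string* at level $m\ge1$ is a vector $x=(x_1,\dots,x_m)$ of breakpoints, completed by $x_0=x_a$ and $x_{m+1}=x_b$. We set

$$s_k=x_{k+1}-x_k,\qquad\bar s=\max_k\|s_k\|,\qquad g_k=\nabla f(x_k),\qquad\nu=\nu(x)=\max_{1\le k\le m}f(x_k).$$

A breakpoint is *highest* if $f(x_k)=\nu$. If $f(x_{k\pm1})\le f(x_k)$ and $\|\nabla^2f\|\le\sigma$ on the two links at $x_k$, then Taylor's theorem gives, as in [11, Lemma 5.4],

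$$\langle g_k,s_k\rangle\le\tfrac12\sigma\|s_k\|^2,\qquad-\langle g_k,s_{k-1}\rangle\le\tfrac12\sigma\|s_{k-1}\|^2.\tag{2.5}$$

The following lemma serves for both algorithms.

**Lemma 2.1** *Consider a sequence of strings with $\bar s\to0$. Assume that (2.2) holds, or that the strings lie in a fixed bounded set, or that $\nabla^2f$ is bounded. Then $\liminf\nu\ge\gamma$, and no limit point of highest breakpoints is a strict local minimizer of $f$.*

**Proof.** Let $z$ maximize $f$ on the polygon through $x_0,\dots,x_{m+1}$. Then $f(z)\ge\gamma$, so $z\ne x_a,x_b$. If $z$ is a breakpoint, then $\nu\ge\gamma$. Otherwise $z$ is interior to a link, $\nabla f(z)$ is orthogonal to this link, and $\nu\ge\gamma-\frac12\sigma\bar s^2$, where $\sigma$ bounds the Hessian on the link. In each of the three cases $\sigma$ can be chosen independently of the string, since (2.2) implies $z\in B(x_a,r)$. Hence $\liminf\nu\ge\gamma$.

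Suppose that highest breakpoints converge to $x^*$ along a subsequence. Then $\nu\to f(x^*)\ge\gamma$, so $x^*\ne x_b$. For $0<\rho<\|x^*-x_b\|$, the polygons eventually cross $\partial B(x^*,\rho)$. Since $\bar s\to0$, some point $z$ of this sphere is a limit point of breakpoints, and thus $f(z)\le f(x^*)$. ■

## 3 Convergence Analysis: The Original Algorithm

For each level $m$ in an increasing sequence, the elastic string algorithm chooses bounds $h_k>0$ with

$$\sum_{k=0}^mh_k=L,\qquad h=\max_kh_k\le\kappa\min_kh_k,$$

where $\kappa$ is fixed. It then computes a Kuhn–Tucker point of

$$\min\{\nu(x):\|s_k\|\le h_k,\ 0\le k\le m\}.\tag{3.1}$$

This is a feasible string with multipliers $\lambda_k,\mu_k\ge0$ such that

$$\lambda_kg_k=\mu_ks_k-\mu_{k-1}s_{k-1}\quad(1\le k\le m),\qquad\sum_{k=1}^m\lambda_k=1,\tag{3.2}$$

where $\lambda_k>0$ only if $f(x_k)=\nu$, and $\mu_k>0$ only if $\|s_k\|=h_k$. The $l$ breakpoints with $\lambda_k>0$ are *active*.

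We call the string *taut* if every $\mu_k$ is positive. After a taut string, $L$ is replaced by $\min\{\eta L,m^{1/2}d\}$ with a fixed $\eta>1$. Thus $h=O(m^{-1/2})$, and $L\to\infty$ if infinitely many strings are taut.

Moré and Munson use the bound on $l$ to rule out taut strings. We estimate the gradient on such strings instead.

**Lemma 3.1** *Let $x$ be a Kuhn–Tucker point of (3.1) with $\nu\ge\max\{f(x_a),f(x_b)\}$. Assume that the active breakpoints lie in $B(x_a,r)$ and that $\|\nabla^2f\|\le\sigma$ on $B(x_a,r+h)$.*

*(a) If $x$ is not taut, then $\|g_k\|\le\frac12\sigma h$ at some active breakpoint.*

*(b) If $L\ge2d$, then*

$$\sum_{k=1}^m\lambda_k\|g_k\|\le2\kappa\sigma r\,\frac l{m+1}+\sigma h\,l^{1/2}.$$

**Proof.** Let $y_k=\mu_ks_k$ and $T_k=\|y_k\|$. At an active breakpoint, (2.5) gives

$$\langle g_k,y_k\rangle\le\tfrac12\sigma hT_k,\qquad-\langle g_k,y_{k-1}\rangle\le\tfrac12\sigma hT_{k-1}.\tag{3.3}$$

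Taking the inner product of (3.2) with $g_k$, we obtain

$$\lambda_k\|g_k\|^2\le\tfrac12\sigma h(T_k+T_{k-1}).\tag{3.4}$$

The vector $y_k$ changes only at active breakpoints. If some $y_i$ vanishes, there is therefore an active $k$ with $y_{k-1}=0$ or $y_k=0$. Then $T_k+T_{k-1}=\lambda_k\|g_k\|$, and (3.4) proves (a).

For (b), let $T=\max_kT_k$ and $\bar g=\sum\lambda_k\|g_k\|$. The inner products of (3.2) with $y_k$ and $y_{k-1}$, together with (3.3), give

$$T_k^2\le T_k(T_{k-1}+\tfrac12\sigma h\lambda_k),\qquad T_{k-1}^2\le T_{k-1}(T_k+\tfrac12\sigma h\lambda_k).$$

Hence $|T_k-T_{k-1}|\le\frac12\sigma h\lambda_k$. Since the $\lambda_k$ sum to one, $T_k\ge T-\frac12\sigma h$ for all $k$. Complementarity and summation by parts now yield

$$(T-\tfrac12\sigma h)L\le\sum_{k=0}^m\langle y_k,s_k\rangle=\langle y_m,x_b-x_a\rangle-\sum_{k=1}^m\lambda_k\langle g_k,x_k-x_a\rangle\le Td+r\bar g.$$

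As $L\ge2d$, it follows that $T\le\sigma h+2r\bar g/L$. We sum (3.4) over the active breakpoints and use $h/L\le\kappa/(m+1)$ to get

$$\bar g^2\le\sum_k\lambda_k\|g_k\|^2\le\sigma hlT\le\sigma^2h^2l+2\kappa\sigma r\,\frac l{m+1}\,\bar g.$$

This quadratic inequality implies (b). ■

**Theorem 3.2** *Assume that (2.2) holds, or that (2.3) holds and $\nu\le\nu_0$ at every level. Let $z_m$ be an active breakpoint with the smallest gradient norm at level $m$. Then $\{z_m\}$ is bounded, and there is a constant $C$ such that, for all large $m$,*

$$\|\nabla f(z_m)\|\le\begin{cases}C\,(l/m)^{1/2}&\text{if the string is taut,}\\ C\,h&\text{otherwise.}\end{cases}$$

*If there are finitely many taut levels, or if $l/m\to0$ along them, then every limit point $x^*$ of $\{z_m\}$ is a critical point with $f(x^*)\ge\gamma$ that is not a strict local minimizer. In particular, $\Lambda_1(x^*)\le0$.*

**Proof.** In the second case all breakpoints lie in $B(x_a,r)$. Lemma 2.1 therefore applies in both cases, and $\nu>\max\{f(x_a),f(x_b)\}$ for large $m$. The active breakpoints then lie in $B(x_a,r)$ in the first case as well.

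If infinitely many strings are taut, then eventually $L\ge2d$. The estimates follow from Lemma 3.1, because $l\le m$ and $h=O(m^{-1/2})$. The remaining claims follow from these estimates and Lemma 2.1. ■

## 4 Two Examples

The first example shows that the condition $l=o(m)$ is sharp. The string uses its growing length to wind around two hills.

**Proposition 4.1** *For every $\alpha>0$ there are a smooth function on $\mathbb R^2$ that satisfies (2.1) and (2.2), and a run of the elastic string algorithm with $\eta=2$ and $\kappa=7$, such that at every level $l\le\alpha m$ and $\|\nabla f\|=1$ at all highest breakpoints.*

**Proof.** Let $D=\max\{4,4/\alpha\}$, $c_\pm=(\pm D,0)$, $x_a=(0,-6)$, and $x_b=(0,-12)$. Choose a smooth nonincreasing $\phi$ that is constant near $0$, equals $4-t$ for $t\in[1,2]$, and vanishes for $t\ge3$. Choose a smooth $\psi$ with $0\le\psi\le1$ that equals one on $\partial B(x_a,1)$ and vanishes at $x_a$ and outside $B(x_a,2)$. The three terms of

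$$f(z)=\phi(\|z-c_+\|)+\phi(\|z-c_-\|)+\psi(z)$$

have disjoint supports, and (2.1) and (2.2) hold.

For $\rho\in[1,2]$, consider the circles of radius $\rho$ about $c_\pm$. Form a $C^1$ curve that leaves $x_a$ along a tangent to the right circle, runs counterclockwise around both circles like a belt, and leaves the left circle along a tangent to $x_b$ after visiting each circle $N$ times. Its $2N$ arcs have angles in $(\pi/2,\pi]$. Its length is $N(4D+2\pi\rho)+O(1)$, uniformly in $N$ and $\rho$. On the curve $f\le4-\rho$, with equality exactly on the arcs.

Replace each arc by $q$ equal chords, and divide each segment into equal links with length in $[1/q,2/q]$. Set $h_k=\|s_k\|$. All $h_k$ lie in $[1/q,2\pi/q]$, so $\kappa=7$ is admissible.

Choose $\mu_k$ so that $y_k=\mu_ks_k$ has norm one on the segments and norm $1/\cos\vartheta$ on a chord that meets its circle at the angle $\vartheta$. At a breakpoint on an arc, both $y_{k-1}$ and $y_k$ have tangential component one. Their difference $y_k-y_{k-1}$ points to the center, as does the unit vector $g_k$. At the other breakpoints $y_k=y_{k-1}$. After scaling the multipliers we have a taut Kuhn–Tucker point with $l=2N(q+1)$. The $N$ upper segments show that $m\ge NDq$, so $l/m\le4/D\le\alpha$.

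It remains to respect the updating rule. Given a large $L$, let $N$ be an integer nearest to $L/(4D+3\pi)$. For all large $q$ the polygon is shorter than $L$ when $\rho=1$ and longer than $L$ when $\rho=2$. Some $\rho$ therefore gives length $L$. We take $q$ so large that $m$ exceeds the previous level and $m^{1/2}d\ge2L$. The next bound is then $2L$, and we repeat the construction. ■

One might expect local minimality in (3.1) to exclude a second negative eigenvalue. In the next example the string crosses a narrow hill twice. The two crossings would descend in opposite directions, but a single link holds them together.

**Proposition 4.2** *There is a smooth function on $\mathbb R^2$ that satisfies (2.1) and (2.2) and has the following property. For a fixed $L$, uniform bounds $h_k=L/(m+1)$, and every large $m$, problem (3.1) has a local minimizer that is a Kuhn–Tucker point with $l=4$ and is not taut. The highest breakpoints of these strings converge to a nondegenerate maximizer of $f$.*

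**Proof.** Let $Q(\xi)=\frac12(40\xi_1^2+209\xi_2^2)$ and

$$z_1=(-4807,-2208),\quad z_2=(-2717,2808),\quad z_3=(2717,2808),\quad z_4=(4807,-2208).$$

The four values $Q(z_i)$ agree. Since $z_2-z_1=418\,(5,12)$, consecutive points are at distance $5434$. We claim that these points locally solve

$$\min\left\{\nu:-Q(\zeta_i)\le\nu\ \ (1\le i\le4),\quad\tfrac12\|\zeta_{i+1}-\zeta_i\|^2\le\tfrac12\,5434^2\ \ (1\le i\le3)\right\}.\tag{4.1}$$

With $g_i=-\nabla Q(z_i)$ we have

$$g_1=92(z_2-z_1),\qquad g_2=65(z_3-z_2)-117(z_2-z_1).$$

By symmetry, the Kuhn–Tucker conditions hold with a common positive multiple of

$$\lambda_1=\lambda_4=\tfrac1{92},\qquad\lambda_2=\lambda_3=\tfrac1{117},\qquad\mu_1=\mu_3=1,\qquad\mu_2=\tfrac59.$$

All multipliers are positive. It therefore suffices that the Hessian of the Lagrangian be positive definite on the null space of the constraint gradients [12, Theorem 12.6].

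On this null space the variation of $\nu$ vanishes, by the Kuhn–Tucker equations. The variations $v_i$ of the points thus satisfy

$$\langle g_i,v_i\rangle=0,\qquad\langle z_{i+1}-z_i,v_{i+1}-v_i\rangle=0.$$

Since $g_1$ is parallel to $z_2-z_1$, the vector $v_2$ is orthogonal to both $g_1$ and $g_2$. Hence $v_2=0$, and likewise $v_3=0$. The vectors $v_1$ and $v_4$ are multiples of $(12,-5)$ and $(12,5)$, so $\langle v_i,\nabla^2Q\,v_i\rangle=65\|v_i\|^2$ for $i=1,4$. The Hessian form is therefore a positive multiple of

$$\left(1-\tfrac{65}{92}\right)\left(\|v_1\|^2+\|v_4\|^2\right),$$

and the claim follows.

Now let $x_a=z_1$, $x_b=2z_4$, and $f=-Q-\psi$, where $\psi\ge0$ is smooth, is supported in $B(z_1,1)$, and has $\psi(z_1)=3Q(z_1)$. Then $f(x_a)=f(x_b)=-4Q(z_1)$, which is less than the minimum of $f$ on $\partial B(z_1,1)$. Hence (2.1) holds. Condition (2.2) holds because $f\le-Q$.

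Set $L=6\|z_1\|$ and $\epsilon=h/5434$. Let the string run straight from $x_a$ to $\epsilon z_1$, take three links through $\epsilon z_2,\epsilon z_3,\epsilon z_4$, and run straight to $x_b$. The straight parts have total length less than $L/2$. For large $m$ they can be divided into the remaining $m-2$ links, with lengths in $(0,h)$.

The four points $\epsilon z_i$ are the only highest breakpoints, and $f=-Q$ near them. By homogeneity they locally solve the scaled version of (4.1), so the string locally solves (3.1). The multipliers above, extended by zero, satisfy (3.2). Finally, $\epsilon z_i\to0$, and $\nabla^2f(0)$ is negative definite. ■

## 5 The Smoothed String Algorithm

We make two changes to (3.1). The maximum is smoothed, and the bounds on the links are replaced by a logarithmic penalty. For $\beta\ge3$ and $\delta=1/\beta$, define

$$\Phi(x)=\log Z+\frac{1+\delta}3\log E,\qquad Z=\sum_{k=0}^{m+1}e^{\beta f(x_k)},\qquad E=\sum_{k=0}^m\|s_k\|^4.$$

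The function $\Phi$ is $C^2$ on $\mathbb R^{mn}$. It is coercive even if $f$ is unbounded below, because $Z\ge e^{\beta f(x_a)}$. Let $x^0$ be the string with breakpoints $p_0(k/(m+1))$. The new subproblem is to find any string with

$$\nabla\Phi(x)=0,\qquad\nabla^2\Phi(x)\succeq0,\qquad\Phi(x)\le\Phi(x^0).\tag{5.1}$$

Such strings exist by coercivity, and every local minimizer that is no worse than $x^0$ qualifies.

From now on $h$ and $\mu_k$ are computed from the string. We set

$$u_k=e^{\beta(f(x_k)-\nu)},\quad U=\sum_{k=0}^{m+1}u_k,\quad h^4=\frac{3E}{4(1+\delta)U},\quad\mu_k=\frac{\|s_k\|^2}{h^4},\quad t_k=\frac{\|s_k\|^4}{h^4}.$$

Thus $\frac34\sum t_k=(1+\delta)U$. The equation $\nabla\Phi=0$ becomes

$$\beta u_kg_k=\mu_ks_k-\mu_{k-1}s_{k-1},\qquad1\le k\le m,\tag{5.2}$$

which has the form of (3.2).

Along a direction $v$ with $v_0=v_{m+1}=0$, we have $(\log Z)''\le Z''/Z$ and $(\log E)''\le E''/E$. Moreover, $E''\le12\sum\|s_k\|^2\|v_{k+1}-v_k\|^2$. Hence $\nabla^2\Phi\succeq0$ implies

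$$\sum_{k=1}^mu_k\left(\langle v_k,\nabla^2f(x_k)v_k\rangle+\beta\langle g_k,v_k\rangle^2\right)+\frac3\beta\sum_{k=0}^m\mu_k\|v_{k+1}-v_k\|^2\ge0.\tag{5.3}$$

A solution of (5.1) is *accepted* if it passes the resolution test

$$h\le1/\beta,\qquad t_k\le\tfrac43\min\{u_k,u_{k+1}\}+2\delta\quad(0\le k\le m).\tag{5.4}$$

The *smoothed string algorithm* takes a sequence of values $\beta\to\infty$. For each of them it solves (5.1) at increasing levels $m$ until a string is accepted. We now show that this always happens.

Two inequalities are needed here and in Section 6. We have $Z(x^0)\le2(m+1)e^{\beta\nu_0}$ and $E(x^0)\le L_0^4(m+1)^{-3}$, so the last condition in (5.1) gives

$$Z^3E\,\left[(m+1)^3E\right]^\delta\le8L_0^{4+4\delta}e^{3\beta\nu_0}.\tag{5.5}$$

If $f(x_k)\ge c$ for all $k$ in a set $I\subset\{0,\dots,m\}$, then Hölder's inequality gives

$$\Big(\sum_{k\in I}\|s_k\|\Big)^4\le|I|^3E\le e^{-3\beta c}Z^3E.\tag{5.6}$$

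**Lemma 5.1** *For each $\beta\ge3$ there is an $m_0$ such that every solution of (5.1) at a level $m\ge m_0$ is accepted.*

**Proof.** Consider any sequence of solutions with $m\to\infty$. Constants in this proof may depend on $\beta$.

Let $N$ be the first index with $\|x_N-x_a\|\ge d$. We apply (5.6) with $I=\{0,\dots,N-1\}$ and with $c$ the minimum of $f$ on $B(x_a,d)$. This gives $Z^3E\ge d^4e^{3\beta c}$, and then (5.5) gives $E=O(m^{-3})$.

Consequently $\bar s=O(m^{-3/4})$, and the lengths of the strings are bounded by the first inequality in (5.6). The strings thus lie in a fixed ball, on which $\|\nabla^2f\|\le\sigma$ for some $\sigma$. By Lemma 2.1, for large $m$ we have $u_k\le1$ for $0\le k\le m+1$. It follows that

$$1\le U\le m+2,\qquad h\le E^{1/4}\to0,\qquad|u_{k+1}-u_k|=O(m^{-3/4}).$$

The bound on $t_k$ comes from an approximate conservation law. Let $\epsilon=\frac12\beta\sigma\bar s^2$. Young's inequality, (5.2), Taylor's theorem, and $y\le e^y-1$ give, in turn,

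$$\tfrac34(t_k-t_{k-1})\le t_k-t_{k-1}^{3/4}t_k^{1/4}\le\beta u_k\langle g_k,s_k\rangle\le\beta u_k\big(f(x_{k+1})-f(x_k)\big)+\epsilon u_k\le u_{k+1}-u_k+\epsilon u_k$$

for $1\le k\le m$. We add these inequalities, and do the same for the reversed string, to obtain

$$\tfrac34t_k-u_{k+1}\le\tfrac34t_i-u_{i+1}+\epsilon U\quad(i<k),\qquad\tfrac34t_k-u_k\le\tfrac34t_i-u_i+\epsilon U\quad(i\ge k).$$

Now average over $i=0,\dots,m$. Each of $u_1,\dots,u_m$ is subtracted on the right at least once, and their sum is at least $U-2$. Since $\frac34\sum t_i=(1+\delta)U$,

$$\tfrac34t_k\le\max\{u_k,u_{k+1}\}+\frac{\delta U+2}{m+1}+\epsilon U\le\min\{u_k,u_{k+1}\}+\delta+O(m^{-1/2}),$$

uniformly in $k$. Thus (5.4) holds for large $m$. ■

## 6 Convergence Analysis: The Morse Index

Since $\delta\le\frac13$, an accepted string satisfies

$$t_k\le2,\qquad\bar s\le\tfrac65h,\qquad\mu_k\le\sqrt2/h^2.\tag{6.1}$$

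Let $x_j$ be a highest breakpoint, so that $u_j=1$. If $f(x_{j\pm1})\le\nu$ and $\|\nabla^2f\|\le\sigma$ on the two links at $x_j$, then (5.2) and (2.5) give

$$\beta\|g_j\|^2=\mu_j\langle g_j,s_j\rangle-\mu_{j-1}\langle g_j,s_{j-1}\rangle\le\tfrac12\sigma(t_j+t_{j-1})\le2\sigma.\tag{6.2}$$

To bound $\Lambda_2$, we translate the part of the string near $x_j$ along an eigenvector of the Hessian. The difficulty is the positive term $\beta\langle g_k,v_k\rangle^2$ in (5.3). Summation by parts bounds this term by the component of the links along the eigenvector, and the links cannot be parallel to two orthogonal eigenvectors. The argument succeeds because the constant $\frac43$ in (5.4) is less than two. This is why $E$ contains fourth powers.

**Lemma 6.1** *Let $x_j$ be a highest breakpoint of an accepted string. Let $\sigma>0$, $K\ge2$, and $\rho=(\beta\sigma)^{-1/2}$. Assume that $h\le\rho$, that the ball $B=B(x_j,2K\rho)$ contains neither $x_a$ nor $x_b$, and that*

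$$\|\nabla^2f(z)\|\le\sigma,\qquad\|\nabla^2f(z)-\nabla^2f(x_j)\|\le\omega,\qquad z\in B.$$

*Then, with an absolute constant $C$,*

$$\Lambda_1(x_j)\le\omega,\qquad\Lambda_2(x_j)\ge-13\,\omega-C\sigma\left(K^{-1}+K\delta^{3/4}\right).$$

**Proof.** We may assume that $\omega\le2\sigma$. Let $N=\lceil K\rho/h\rceil$, so that $K\rho\le Nh\le\frac32K\rho$. By (6.1), the points $x_k$ with $|k-j|\le N$ lie in $B$. In particular $1\le j-N$ and $j+N\le m$. Thus (6.2) applies, and

$$\|g_j\|\le\sqrt2\,\sigma\rho,\qquad\|g_k\|\le3K\sigma\rho\quad(|k-j|\le N).\tag{6.3}$$

If $\Lambda_1(x_j)>\omega$, then $f$ is strictly convex on $B$. Let $k\ge j$ be the first index with $s_k\ne0$. Then $x_k=x_j$ is highest and its neighbors lie in $B$, so $\langle g_k,s_k\rangle<0\le\langle g_k,s_{k-1}\rangle$. The identity in (6.2), applied at $k$, gives $\|g_k\|^2<0$. This contradiction proves the first claim.

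For the second claim, define

$$\chi_k=\max\{0,1-|k-j|/N\},\qquad M=\sum_ku_k\chi_k^2,\qquad A=\frac1{\beta Nh^2}.$$

Note that $\sum\chi_k=N$ and that fewer than $2N$ of the $\chi_k$ are nonzero.

We first bound $M$ from below. At least $\rho/h$ indices satisfy $|k-j|\le\rho/h$. For these, $\chi_k\ge\frac12$ and $\|x_k-x_j\|\le\frac65\rho$. By (6.3) and Taylor's theorem,

$$\beta\big(\nu-f(x_k)\big)\le\tfrac65\sqrt2+\tfrac{18}{25}<3.$$

Hence $M\ge\frac14e^{-3}\rho/h$. With $R=\sigma(K^{-1}+K\delta^{3/4})M$, it follows that

$$A\le\frac{\sigma\rho}{Kh}=O(R),\qquad\sigma\delta N=O(R),\qquad\delta^{3/4}K\sigma\rho/h=O(R).\tag{6.4}$$

All implied constants in this proof are absolute.

We may assume that $\Lambda_2(x_j)<0$. Set

$$P=\sum_k\chi_k\chi_{k+1}t_k,\qquad P_w=\sum_k\chi_k\chi_{k+1}\mu_k\langle s_k,w\rangle^2.$$

If $w_1,w_2$ are orthonormal eigenvectors for $\Lambda_1(x_j)$ and $\Lambda_2(x_j)$, then $P_{w_1}+P_{w_2}\le P$. One of them, which we call $w$, therefore satisfies

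$$P_w\le\tfrac12P,\qquad\nabla^2f(x_j)w=-\theta w,\qquad-\Lambda_2(x_j)\le\theta\le\sigma.$$

Since $\chi_k\chi_{k+1}\min\{u_k,u_{k+1}\}\le\frac12(u_k\chi_k^2+u_{k+1}\chi_{k+1}^2)$, the test (5.4) gives

$$P\le\tfrac43M+2\delta N.\tag{6.5}$$

Let $a_k=\langle g_k,w\rangle$ and $G=\beta\sum_ku_k\chi_k^2a_k^2$. We use (5.3) with $v_k=\chi_kw$. By (6.1) and the identity $\sum(\chi_{k+1}-\chi_k)^2=2/N$,

$$\theta M\le\omega M+G+9A.\tag{6.6}$$

It remains to bound $G$. We take the inner product of (5.2) with $\chi_k^2a_kw$ and sum by parts:

$$G=-\sum_k\mu_k\langle s_k,w\rangle\left(\chi_{k+1}^2a_{k+1}-\chi_k^2a_k\right).$$

The last factor equals

$$\chi_k\chi_{k+1}(a_{k+1}-a_k)+(\chi_{k+1}-\chi_k)(\chi_{k+1}a_{k+1}+\chi_ka_k).$$

On links in $B$ we have $|a_{k+1}-a_k+\theta\langle s_k,w\rangle|\le\omega\|s_k\|$. Since $\mu_k\|s_k\|=t_k^{3/4}/h$, we obtain

$$G\le\theta P_w+\omega P+X,\qquad X=\frac1{Nh}\sum_k\chi_k|a_k|\left(t_{k-1}^{3/4}+t_k^{3/4}\right).\tag{6.7}$$

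Where $\chi_k>0$ we have $u_k\le1$, so (5.4) bounds both $t_{k-1}^{3/4}$ and $t_k^{3/4}$ by $2(u_k^{1/2}+\delta^{3/4})$. The Cauchy–Schwarz inequality, (6.3), and (6.4) yield

$$X\le4(2AG)^{1/2}+12\,\delta^{3/4}K\sigma\rho/h\le\tfrac16G+48A+O(R)=\tfrac16G+O(R).$$

We substitute this bound and (6.5) into (6.7), and use $P_w\le\frac12P$ and (6.4). The result is $\frac56G\le(\frac23\theta+\frac43\omega)M+O(R)$, that is,

$$G\le\left(\tfrac45\theta+\tfrac85\omega\right)M+O(R).$$

Now (6.6) gives $\frac15\theta M\le\frac{13}5\omega M+O(R)$. Division by $M$ completes the proof. ■

The constants in Lemma 6.1 do not depend on $n$, on $m$, or on the length of the string. To prove convergence, we only need to keep the highest breakpoints bounded and away from the endpoints.

**Theorem 6.2** *Let $f$ be twice continuously differentiable, and assume (2.1) and one of (2.2), (2.3), (2.4). The smoothed string algorithm accepts a string for every $\beta\ge3$. For each $\beta$ in a sequence tending to infinity, let $z_\beta$ be any highest breakpoint of any accepted string. Then the following statements hold.*

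*(a) The sequence $\{z_\beta\}$ is bounded, and $\|\nabla f(z_\beta)\|=O(\beta^{-1/2})$.*

*(b) Every limit point $x^*$ is a critical point that is not a strict local minimizer, and*

$$\gamma\le f(x^*)\le\nu_0,\qquad\Lambda_1(x^*)\le0\le\Lambda_2(x^*).$$

*In particular, if $\nabla^2f(x^*)$ is nonsingular, then it has exactly one negative eigenvalue.*

*(c) If $\nabla^2f$ is locally Lipschitz, then $\Lambda_1(z_\beta)\le C\beta^{-1/2}$ and $\Lambda_2(z_\beta)\ge-C\beta^{-1/4}$ for some constant $C$.*

*(d) If the accepted strings minimize $\Phi$ globally, then $f(x^*)=\gamma$.*

**Proof.** Acceptance is Lemma 5.1. By (5.4) and (6.1), $\bar s\to0$ as $\beta\to\infty$.

The first inequality in (5.6) gives $(m+1)^3E\ge d^4$. Hence (5.5) shows that $e^{-3\beta\nu_0}Z^3E$ is bounded independently of $\beta$. By (5.6), for each $\epsilon>0$,

$$\sum\left\{\|s_k\|:f(x_k)\ge\nu_0+\epsilon\right\}=O\left(e^{-3\beta\epsilon/4}\right).\tag{6.8}$$

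Suppose that (2.3) holds. Then $f\ge\nu_0+\epsilon$ on the shell $r\le\|z-x_a\|\le r+1$ for some $\epsilon>0$. If a string leaves $B(x_a,r+1)$, the links that start in this shell have total length at least $1-\bar s$. By (6.8) this is impossible for large $\beta$, so the strings lie in a fixed bounded set.

Lemma 2.1 now applies in all three cases, and $\liminf\nu\ge\gamma$. Under (2.2) this places $z_\beta$ in $B(x_a,r)$ for large $\beta$. In every case there is thus a $\sigma>0$, independent of $\beta$, that bounds the Hessian on $B(z_\beta,1)$. For large $\beta$, (6.2) gives

$$\|\nabla f(z_\beta)\|\le(2\sigma/\beta)^{1/2}.$$

Given $\epsilon>0$, these bounds provide a radius $c\in(0,d/2)$ such that $f\ge\nu-\epsilon$ on $B(z_\beta,c)$ for all large $\beta$. This ball omits one of the endpoints, so the links that start in it have total length at least $c-\bar s$. By (6.8), $\nu-\epsilon<\nu_0+\epsilon$ for large $\beta$. Hence $\limsup\nu\le\nu_0$. Under (2.4), the Palais–Smale condition now shows that $\{z_\beta\}$ is bounded. This proves (a), the criticality of $x^*$, and the bounds on $f(x^*)$. Lemma 2.1 shows that $x^*$ is not a strict local minimizer.

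Since $\liminf f(z_\beta)\ge\gamma$, the points $z_\beta$ eventually stay a fixed distance from $x_a$ and $x_b$. Also, $h\le1/\beta\le(\beta\sigma)^{-1/2}$ for $\beta\ge\sigma$. For large $\beta$ we may therefore apply Lemma 6.1 with $K=\beta^{1/4}$. The ball $B$ has radius $O(\beta^{-1/4})$, so uniform continuity of $\nabla^2f$ on bounded sets allows us to take $\omega\to0$. Moreover,

$$K^{-1}+K\delta^{3/4}=\beta^{-1/4}+\beta^{-1/2}.$$

This completes the proof of (b).

If $\nabla^2f$ is locally Lipschitz, then $\omega=O(\beta^{-1/4})$, which gives the bound on $\Lambda_2$ in (c). The choice $K=2$ gives $\omega=O(\beta^{-1/2})$ and the bound on $\Lambda_1$.

Finally, a global minimizer satisfies (5.1) for every Lipschitz starting path. Thus (6.8) and the bound $\limsup\nu\le\nu_0$ hold with $\nu_0$ replaced by the maximum of $f$ on any such path. The infimum of these maxima is $\gamma$, and (d) follows. ■

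Theorems 3.2 and 6.2 concern breakpoints, because their assumptions allow strings of unbounded length. If the lengths are bounded, as they are under the hypotheses of [11], we also recover a limit path. The polygons, parameterized at constant speed, then have uniformly convergent subsequences by the Arzelà–Ascoli theorem. On each limit path, $f$ attains its maximum at one of the points $x^*$.

Parts (b) and (d) recover the existence of a critical point of Morse index at most one at level $\gamma$, a classical type of result [6, 5]. The new point is that the index bound holds for every accepted string. Without global minimization we do not claim that $f(x^*)=\gamma$. We also make no claim about efficiency: the level $m_0$ supplied by the proof of Lemma 5.1 can be exponentially large in $\beta^2$, or larger if the derivatives of $f$ grow quickly. The test (5.4) can, however, be checked at any level, and Theorem 6.2 applies to every solution of (5.1) that passes it.

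## References

[1] A. Ambrosetti and P. H. Rabinowitz, *Dual variational methods in critical point theory and applications*, J. Funct. Anal., 14 (1973), pp. 349–381.

[2] V. Barutello and S. Terracini, *A bisection algorithm for the numerical mountain pass*, arXiv:math/0410284, 2004.

[3] M. Berkowitz, J. D. Morgan, J. A. McCammon, and S. H. Northrup, *Diffusion-controlled reactions: A variational formula for the optimum reaction coordinate*, J. Chem. Phys., 79 (1983), pp. 5563–5565.

[4] T. H. Colding and W. P. Minicozzi II, *Generic mean curvature flow I; generic singularities*, Ann. of Math., 175 (2012), pp. 755–833.

[5] G. Fang and N. Ghoussoub, *Second-order information on Palais–Smale sequences in the mountain pass theorem*, Manuscripta Math., 75 (1992), pp. 81–95.

[6] H. Hofer, *A note on the topological degree at a critical point of mountainpass-type*, Proc. Amer. Math. Soc., 90 (1984), pp. 309–315.

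[7] S. Huo and J. E. Straub, *The MaxFlux algorithm for calculating variationally optimized reaction paths for conformational transitions in many body systems at finite temperature*, J. Chem. Phys., 107 (1997), pp. 5000–5006.

[8] H. B. Lawson, Jr. and J. Simons, *On stable currents and their application to global problems in real and complex geometry*, Ann. of Math., 98 (1973), pp. 427–450.

[9] A. S. Lewis and C. H. J. Pang, *Level set methods for finding critical points of mountain pass type*, arXiv:0906.4466, 2009.

[10] X. Liu, H. Chen, and C. Ortner, *Convergence of the discrete minimum energy path*, arXiv:2204.07467, 2022.

[11] J. J. Moré and T. S. Munson, *Computing mountain passes*, Preprint ANL/MCS-P957-0502, Argonne National Laboratory, 2002. Published as *Computing mountain passes and transition states*, Math. Program., 100 (2004), pp. 151–182. Numbered references are to the preprint.

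[12] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[13] B. Van Koten and M. Luskin, *Stability and convergence of the string method for computing minimum energy paths*, Multiscale Model. Simul., 17 (2019), pp. 873–898.
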